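# Optimal Lossless Compression of Random ReLU Networks via Hidden Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Changes of basis in the hidden layers compress radial neural networks without altering their functions. We prove that ordinary ReLU networks with Gaussian weights are also losslessly compressible, and we determine by how much. For fixed input dimension $d$, width $n$ and depth $L$, only $(\sqrt{8\pi(d-1)}+o(1))\,n(\log\min(L,n))^{3/2}$ of the $nL$ neurons ever change sign. Eliminating the others leaves $O(n^2(\log\min(L,n))^{3/2})$ weights. For $d\ge3$ and $L\le 2^{n/2}$, this is optimal up to a constant factor among ReLU networks of all architectures. The main tool is a comparison inequality between ReLU networks and randomly masked linear networks, valid at every width and depth.

## 1 Introduction

Symmetries of a parameter space can make a network much smaller than it appears. Anonymous (n.d.) showed this for radial activations, which commute with orthogonal matrices: successive QR decompositions remove hidden neurons and preserve the feedforward function. That paper asks whether other activations admit similar reductions, and singles out ReLU.

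There is reason to expect a negative answer. ReLU commutes only with permutations and positive rescalings, and open sets of ReLU networks have no further symmetry (Phuong & Lampert, 2020; Grigsby et al., 2023). However, a change of basis needs to commute with the activation only on the vectors that reach the layer. Neurons that are positive on every input are linear, so they can be mixed by matrices close to the identity. We show that almost all neurons of a deep random network are always on or always off. Up to a constant factor, no lossless compression does better than removing them.

**Theorem 1.1 (Informal version of Theorems 4.2 and 4.3).** *Fix $d\ge3$. Consider a Gaussian ReLU network on $\mathbb R^d$ of width $n$ and depth $L\le2^{n/2}$, and set*
$$\lambda=(\log\min(L,n))^{3/2}.$$
*The following hold with probability tending to one as $n,L\to\infty$.*

1. *The number of neurons that change sign is $(\sqrt{8\pi(d-1)}+o(1))\,n\lambda$. All of them lie in the first $O(n\log n)$ layers.*
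2. *A polynomial-time algorithm produces a ReLU network with skip connections that has $O(n^2\lambda)$ weights and the same function on all of $\mathbb R^d$.*
3. *Every ReLU network with this function has $\Omega(n^2\lambda)$ parameters.*

The original network has about $n^2L$ weights. However deep it is, its function contains only $O((\log n)^{3/2})$ layers' worth of parameters.

It is well known that depth brings the representations of two given inputs together. Lossless compression needs exact signs at all inputs simultaneously, including at depths far beyond the width, where infinite-width approximations fail. We obtain this control from a comparison inequality with no error term.

Our contributions are:

1. The asymptotic number of nonlinear neurons, at all depths;
2. A lossless compression algorithm, with a matching lower bound over all architectures;
3. Non-asymptotic bounds for growing input dimension and for networks with biases;
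4. A Slepian-type inequality for ReLU networks of finite width.

## 2 Related work

**Lossless compression.** The QR method of Anonymous (n.d.) is developed further by Ganev et al. (2021) and Ganev & Walters (2022), for activations that rescale whole vectors. Removing stable ReLU neurons is an idea of Kumar et al. (2019) and Serra et al. (2020; 2021), who locate them computationally in trained networks. Our algorithm is a version of theirs with skip connections. What is new is the number of such neurons and the optimality of removing them. Wang et al. (2026) obtain approximate compression, independent of the width, for analytic activations.

**Hidden symmetries.** Grigsby et al. (2022) introduced functional dimension. Grigsby et al. (2023) found experimentally that hidden symmetries become more likely with depth. We determine the order of the functional dimension in the Gaussian model without biases. Our lower bound reads weights from the bends of activation boundaries, as do Rolnick & Kording (2020) and Phuong & Lampert (2020).

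**Deep random networks.** At infinite width, the kernel of Cho & Saul (2009) makes the angle between two inputs decay like $3\pi/\ell$ at layer $\ell$ (Hayou et al., 2019). Jakub & Nica (2024) study this angle at finite width, and Lemma D.1 is an exponential-moment form of such estimates. The preprint arXiv:2612.30696 studies the loss of information about the input with depth. Balduzzi et al. (2017) observed empirically that deep neurons tend to be always on or always off. Networks eventually die altogether (Lu et al., 2020), but in our model this takes depth exponential in $n$. We know of no earlier asymptotic count of stable neurons over the whole input space.

**Comparison inequalities.** At a single input, ReLU acts in law like an independent Bernoulli mask (Hanin & Nica, 2020). For many inputs, we show that this identity becomes an inequality in the supermodular order (Müller & Stoyan, 2002). The usual contraction principle (Ledoux & Talagrand, 1991) would lose a factor $\sqrt2$ per layer. We also use the soft-maximum interpolation of Chatterjee (2005).

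## 3 ReLU networks and their hidden symmetries

### 3.1 Gaussian networks

Let $2\le d\le n$ and $m\le n$. A **network** with $d$ inputs, $m$ outputs and $L$ hidden layers of width $n$ is given by
$$h_0(x)=x,\qquad h_\ell(x)=\mathrm{ReLU}(W_\ell h_{\ell-1}(x)),\qquad f(x)=W_{L+1}h_L(x).$$
It is **Gaussian** if its weights are independent centered normal variables, with a common variance in each layer. By homogeneity the variances are irrelevant, and we set them to $2/n$. Biases appear only in Theorem 4.5.

### 3.2 Stable neurons

A neuron is **unstable** if its pre-activation takes both a positive and a negative value. It is **inactive** if the pre-activation is never positive, and **active** in the remaining case. Let $U_\ell$ count the unstable neurons of layer $\ell$. Regarding the hidden layers as an infinite sequence, put
$$N_L=\sum_{\ell\le L}U_\ell\quad(L\le\infty),\qquad L^*=\sup\{\ell:U_\ell>0\}.$$

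Suppose $a$ neurons of a layer are strictly positive on the unit sphere of inputs. Multiplying their incoming weights by $G\in\mathrm{GL}_a(\mathbb R)$ and their outgoing weights by $G^{-1}$ preserves $f$ whenever $G$ is near the identity. These are hidden symmetries.

The **functional dimension** is the dimension of the span of the derivatives of the coordinates of $f(x)$ with respect to the weights. Here $x$ ranges over inputs at which no pre-activation vanishes. Let $P(f)$ be the least number of real parameters in a feedforward ReLU network that computes $f$, allowing any architecture, biases and weight sharing.

## 4 Main theoretical results

Throughout, $c$ and $C$ are positive constants. They are absolute, except that they may depend on $d$ when $d$ is fixed. "With high probability" means with probability tending to one.

### 4.1 The compression algorithm

The algorithm maintains a list $s$ of available values and a matrix $A$ with $h_\ell=As$.

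**Algorithm 1: Elimination of stable neurons**

```
s ← the input x;  A ← identity
for ℓ ← 1 to L do
    Z ← W_ℓ A
    for each unstable i, create the neuron ReLU(Z_i s)
    append the new neurons to s
    row i of A ← Z_i, padded with zeros        if i is active
                 0                             if i is inactive
                 the selector of its neuron    if i is unstable
    if s has at least 2n entries then
        create the n neurons ReLU(A s)
        s ← these neurons;  A ← identity
return the network with output W_{L+1} A s
```

**Proposition 4.1.** *For any weights, Algorithm 1 returns a network that computes $f$ with at most $2N_L$ hidden neurons and $3n(2N_L+m)$ weights.*

*Proof.* Each step preserves $h_\ell=As$. For the reset step this uses $h_\ell\ge0$. Each reset creates $n$ neurons and follows the creation of at least $n$ new unstable ones. The list never has more than $3n$ entries. ∎

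### 4.2 The optimal size

**Theorem 4.2.** *Fix $d\ge2$. Let $n\to\infty$ and $L=L(n)\to\infty$, where $L=\infty$ is allowed. For a Gaussian network,*
$$\frac{N_L}{n\lambda}\longrightarrow\sqrt{8\pi(d-1)}\quad\text{in probability}.$$
*Moreover, $cn\log n\le L^*\le Cn\log n$ with high probability.*

**Theorem 4.3.** *Suppose in addition that $d\ge3$ and $L\le2^{n/2}$. With high probability:*

1. *The types of all neurons can be read from a fixed set of $n^{O(1)}$ inputs, so compression takes $Ln^{O(1)}$ arithmetic operations.*
2. *Both $P(f)$ and the functional dimension lie between $cn^2\lambda$ and $Cn^2\lambda$.*

The proofs appear in Appendices E and F. The exponent $3/2$ arises as follows. At a layer $\ell\ll n$, the normalized image of the input sphere behaves like $\ell^{d-1}$ points at mutual distance $3\pi/\ell$. A random hyperplane splits these points with probability of order $\sqrt{\log\ell}/\ell$, and we sum over $\ell$. Near depth $n$, finite-width noise takes over and the probability decays exponentially.

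### 4.3 Large input dimension and biases

**Theorem 4.4.** *The following hold for Gaussian networks.*

1. *If $k\ge d$ and $2\le L\le cn/(k\log n)$, then $N_L\le Cn\sqrt{k\log n}\,\log L$ with probability at least $1-n^{-k}$.*
2. *If $0<\delta<1$ and $(d\log n)^{3/2}\le c\delta^2n$, then with probability at least $1-\delta$,*
$$N_\infty\le C\delta^{-2}n(d\log n)^{3/2}\qquad\text{and}\qquad L^*\le Cn\log n.$$

The first bound survives conditioning on any event of probability at least $n^{-k/2}$, for example fitting a training set of that likelihood. The next result needs no relation between $d$ and $n$.

**Theorem 4.5.** *Let $n,d\ge1$. Take independent weights $\mathcal N(0,\sigma^2/\text{fan-in})$ and biases $\mathcal N(0,\tau^2)$, and define stability on the domain $[-1,1]^d$. Then*
$$\mathbb E\,U_\ell\le\frac{n\sigma\sqrt d}{\tau}\left(\frac{\sigma}{\sqrt2}\Big(1-\frac cn\Big)\right)^{\ell-1}.$$

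For fixed $\tau>0$ and the standard value $\sigma^2=2$, all layers beyond depth $O(n\log(nd))$ are therefore affine with high probability, and they merge into the output layer. For fixed $\sigma^2<2$, this happens at depth $O(\log(nd))$.

### 4.4 The comparison inequality

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $\Phi:\mathbb R^M\to\mathbb R$ is **submodular** if $\Phi(a\vee b)+\Phi(a\wedge b)\le\Phi(a)+\Phi(b)$.

**Theorem 4.6.** *Let $g_i\in\mathbb R$ and $z_i\in\mathbb R^M$ for $i\le n$. Let $s_i\in\{\pm1\}$ and $B_i\in\{0,1\}$ be independent and uniform. For every submodular $\Phi$,*
$$\mathbb E\,\Phi\Big(\sum_i s_ig_i\,\mathrm{ReLU}(s_iz_i)\Big)\le\mathbb E\,\Phi\Big(\sum_iB_ig_iz_i\Big).$$

In our applications, $z_i$ lists the pre-activations of neuron $i$ at $M$ inputs, and the signs $s_i$ come from the symmetry of the weight distribution.

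## 5 Conclusions and future work

Deep random ReLU networks compress losslessly by an unbounded factor, and removing stable neurons achieves the optimal order. Our results have three main limitations. They concern random weights, and they do not say that gradient descent preserves the redundancy. The sharp statements are asymptotic, and the saving is substantial only at large depth. Finally, we do not claim that the dependence on $d$ in Theorem 4.4 is optimal. For networks without biases, the case $d\asymp n$ remains open.

## References

Anonymous. Model compression via symmetries of the parameter space. Manuscript under double-blind review, n.d.

D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. Ma, B. McWilliams. The shattered gradients problem. *ICML*, 2017.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

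I. Ganev, T. van Laarhoven, R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550, 2021.

I. Ganev, R. Walters. Quiver neural networks. arXiv:2207.12773, 2022.

J. E. Grigsby, K. Lindsey, R. Meyerhoff, C. Wu. Functional dimension of feedforward ReLU neural networks. Preprint, 2022.

J. E. Grigsby, K. Lindsey, D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.

B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.

S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

C. Jakub, M. Nica. Depth degeneracy in neural networks. *JMLR*, 2024.

A. Kumar, T. Serra, S. Ramalingam. Equivalent and approximate transformations of deep neural networks. arXiv:1905.11428, 2019.

M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

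L. Lu, Y. Shin, Y. Su, G. Karniadakis. Dying ReLU and initialization. *Commun. Comput. Phys.*, 2020.

A. Müller, D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.

T. Serra, A. Kumar, S. Ramalingam. Lossless compression of deep neural networks. *CPAIOR*, 2020.

T. Serra, X. Yu, A. Kumar, S. Ramalingam. Scaling up exact neural network compression by ReLU stability. *NeurIPS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H.-Y. Wang, M. Wang, L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.

*The information cost of depth in random ReLU networks*. arXiv:2612.30696, 2026.

## A Organization of appendices

Appendix B proves the comparison inequality and Theorem 4.5. Appendix C shows that a small probability of instability decays exponentially. Appendix D shows that this probability becomes small, and proves Theorem 4.4. Appendices E and F prove Theorems 4.2 and 4.3. From Appendix C on, $n$ exceeds a sufficiently large constant.

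The letters $g,G$ denote standard Gaussian vectors. We write $\hat v=v/|v|$, and $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$ for the Gaussian width. We use the following standard facts; see Vershynin (2018) and Ledoux & Talagrand (1991) for the concentration and Gaussian estimates.

- **Ville.** A nonnegative supermartingale ever exceeds $K$ times its initial value with probability at most $1/K$.
- **Bernstein.** An average $v$ of $n$ i.i.d. variables of bounded subexponential norm satisfies $\mathbb Ee^{t(v-\mathbb Ev)}\le e^{Ct^2/n}$ for $|t|\le cn$, and $\mathbb P(|v-\mathbb Ev|>s)\le2e^{-cns^2}$ for $s\le1$.
- **Poincaré.** A $K$-Lipschitz function of $g$ has variance at most $K^2$.
- **Sudakov–Fernique.** A set of $M$ points with mutual distances at most $r$ has width at most $r\sqrt{\log M}$. If the distances are at least $r$, the width is at least $(1-o(1))r\sqrt{\log M}$ as $M\to\infty$.
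- **Dudley.** If $\phi$ is a $2$-Lipschitz map on a subset of $S^{d-1}$ and $\eta\le1/2$, then $\mathbb E\sup_{|x-x'|\le\eta}\langle g,\phi(x)-\phi(x')\rangle\le C\eta\sqrt{d\log(1/\eta)}$.
- **Jacobian criterion.** In characteristic zero, the transcendence degree of a family of rational functions equals the generic rank of its Jacobian.

## B The comparison inequality

*Proof of Theorem 4.6.* Put $y_i=g_iz_i$. As $s_i$ ranges over $\pm1$, the $i$-th summand on the left takes the two values $y_i\vee0$ and $y_i\wedge0$. For any $X$,
$$\Phi(X+y_i\vee0)+\Phi(X+y_i\wedge0)=\Phi((X+y_i)\vee X)+\Phi((X+y_i)\wedge X)\le\Phi(X+y_i)+\Phi(X).$$
Hence replacing this summand by $B_iy_i$ does not decrease the expectation. Replace the summands one at a time. ∎

By averaging, the theorem applies to random pairs $(g_i,z_i)$ whose joint law is invariant under negating any one pair. We use three submodular functions.

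1. The maximum $\mu(a)=\max_ja_j$. Indeed $\mu(a\vee b)=\mu(a)\vee\mu(b)$ and $\mu(a\wedge b)\le\mu(a)\wedge\mu(b)$.
2. The function $(\mu(a)-a_1)^q$ for $q\ge1$. Use the same two relations, and the fact that $(s,t)\mapsto(s-t)_+^q$ is increasing in $s$ and submodular by convexity.
3. The indicator that $a$ has entries of both signs. Indeed, $a\ge0$ implies $a\vee b\ge0$, and $a\le0$ implies $a\wedge b\le0$. If both $a$ and $b$ are comparable with $0$, so are $a\vee b$ and $a\wedge b$.

All three increase when coordinates are added. By monotone convergence, the resulting inequalities extend to continuous processes on infinite sets of inputs.

Let $\xi=(\frac2n\sum_iB_ig_i^2)^{1/2}$. For a Gaussian layer $W$, the vector $W^\top(B_ig_i)_i$ has the law of $\xi G$, with $G$ independent of $\xi$. Applying Theorem 4.6 from the last layer to the first gives
$$\mathbb E\,\Phi\big((\langle g,h_\ell(x_j)\rangle)_j\big)\le\mathbb E\,\Phi\big(\xi_1\cdots\xi_\ell\,(\langle G,x_j\rangle)_j\big),\tag{B.1}$$
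where the $\xi_i$ are independent copies of $\xi$. We also have
$$\mathbb E\xi^q\le e^{Cq^2/n}\quad(0<q\le cn),\qquad\mathbb E\xi\le1-c/n.\tag{B.2}$$
The first bound follows from $\xi^q\le e^{q(\xi^2-1)/2}$ and Bernstein. For the second, $\xi^2-1$ has mean zero, variance $5/n$ and fourth moment $O(n^{-2})$. So $|\xi^2-1|\ge n^{-1/2}$ with probability at least $c$, and $2-2\mathbb E\xi=\mathbb E(\xi-1)^2\ge c/n$.

*Proof of Theorem 4.5.* Let $e_\ell$ be the expected maximum over the cube of a pre-activation in layer $\ell$. Then $e_1\le\sigma\sqrt d$. Given the earlier layers, the pre-activations of layer $\ell$ are i.i.d. centered Gaussian processes. Theorem 4.6 for the maximum therefore gives $e_{\ell+1}\le(\sigma/\sqrt2)\,\mathbb E\xi\cdot e_\ell$.

A neuron is unstable only if the negative of its bias lies in the range of the rest of its pre-activation. This range is independent of the bias and has expected length $2e_\ell$. The probability is thus at most $2e_\ell/(\tau\sqrt{2\pi})\le e_\ell/\tau$. Now apply (B.2). ∎

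## C The splitting probability

For a compact set $S$ of unit vectors, let $p(S)$ be the probability that $\langle g,\cdot\rangle$ takes both signs on $S$. Let $S_\ell$ be the set of unit vectors in $h_\ell(\mathbb R^d)$. It is compact, because this image is a finite union of polyhedral cones. Put $p_\ell=p(S_\ell)$, and let $\mathcal F_\ell$ be generated by the first $\ell$ layers. Given $\mathcal F_\ell$, the count $U_{\ell+1}$ is binomial with parameters $n$ and $p_\ell$.

**Lemma C.1.** *There is $c_0>0$ with the following property. Suppose $\min(p(S),w(S))\le c_0$, fix $u\in S$, and put $Y=\max_{x\in S}\langle g,x^\perp\rangle/\langle x,u\rangle$, where $x^\perp$ is the component orthogonal to $u$. Then*
$$p(S)=\mathbb P(|\langle g,u\rangle|<Y)=\sqrt{2/\pi}\;w(S)\,\big(1+O(w(S))\big),\qquad\mathbb E[Y;Y\le1]\ge p(S)/2.$$
*In particular, $p(S)\le Cw(S)$ for every nonempty $S$.*

*Proof.* Two points at angle $\theta$ and distance $r$ give $p\ge\theta/\pi$ and $w\ge r/\sqrt{2\pi}$. So the diameter $\Delta$ of $S$ is at most $C\min(p,w)$. Since $\langle x,u\rangle\ge1-\Delta^2/2$, we have $\mathbb EY=w(1+O(\Delta))$. The variable $Y$ is nonnegative and $2\Delta$-Lipschitz. Hence $\operatorname{Var}Y\le4\Delta^2$ and $\mathbb EY^2\le Cw^2$.

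If $\langle g,u\rangle<0$, both signs occur exactly when $Y>|\langle g,u\rangle|$. Symmetry and independence give the first equality. If $p\le c_0$, this equality and Chebyshev's inequality give $\mathbb EY\le Cp$. So $w\le Cc_0$ in either case. The remaining claims follow from $\mathbb P(|\langle g,u\rangle|<y)=\sqrt{2/\pi}\,y+O(y^2)$ and $\mathbb E[Y;Y\le1]\ge\mathbb EY-\mathbb EY^2$. ∎

**Lemma C.2.** *The sequence $p_\ell$ is a supermartingale. If $K\ge1$ and $Kp_\ell\le c_0$, then with conditional probability at least $1-K^{-1/2}$ given $\mathcal F_\ell$,*
$$p_{\ell+j}\le Kp_\ell\,e^{-cj/n}\qquad\text{for all }j\ge0.$$

*Proof.* The first claim is Theorem 4.6 for the indicator of both signs. We next show that
$$\mathbb E[\sqrt{p_{\ell+1}}\mid\mathcal F_\ell]\le(1-c/n)\sqrt{p_\ell}\qquad\text{when }p_\ell\le c_0.\tag{C.1}$$
Condition on $\mathcal F_\ell$ and assume $p=p_\ell>0$. Take $u$ and $Y$ from Lemma C.1, rescale $W=W_{\ell+1}$ to have standard entries, and put $R=|Wu|$.

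Negating a row of $W$ preserves $R$, so Theorem 4.6 applies conditionally on $R$. For a unit vector $e$ independent of $W$, the component of $W^\top e$ orthogonal to $u$ is standard Gaussian and independent of $Wu$. Its component along $u$ has the law of $R\omega$, where $\omega$ is one coordinate of a uniform point of $S^{n-1}$. Therefore
$$\mathbb E[p_{\ell+1}\mid R]\le\psi(R),\qquad\psi(r)=\mathbb P(r|\omega|<Y),\qquad\mathbb E\psi(R)=p.$$

The density of $\sqrt n|\omega|$ is bounded below on $[0,2]$, so
$$\psi(\sqrt n-1)-\psi(\sqrt n+1)\ge cn^{-1/2}\,\mathbb E[Y;Y\le1]\ge cp/\sqrt n.$$
The function $\psi$ is nonincreasing, and each of the events $R\le\sqrt n-1$ and $R\ge\sqrt n+1$ has probability at least $c$. Hence $|\psi(R)-p|\ge cp/\sqrt n$ with probability at least $c$. It follows that
$$2p-2\sqrt p\;\mathbb E\sqrt{\psi(R)}=\mathbb E\big(\sqrt{\psi(R)}-\sqrt p\big)^2\ge cp/n.$$
Jensen's inequality gives (C.1).

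Stop $(1-c/n)^{-j}\sqrt{p_{\ell+j}}$ when it first exceeds $\sqrt{Kp_\ell}$. Before that time (C.1) applies, so Ville's inequality finishes the proof. ∎

To pass from probabilities to counts, let $X_i\in[0,1]$ be adapted variables with conditional means $\mu_i$. Convexity gives $\mathbb E[e^{tX_i}\mid\text{past}]\le\exp((e^t-1)\mu_i)$ for real $t$. By Ville's inequality, with probability at least $1-e^{-s}$, all partial sums satisfy
$$t\sum X_i\le(e^t-1)\sum\mu_i+s.\tag{C.2}$$
For the indicators of instability, the two sums are $N_L$ and $\Lambda_L=n\sum_{0\le\ell<L}p_\ell$.

## D Pairs of inputs and nets

### D.1 One pair

Let $x\ne x'$ be unit vectors at distance $r=2\sin(\theta/2)$, and let $y,y'$ be their images under one Gaussian layer. The formula of Cho & Saul (2009) reads
$$\kappa(r):=\mathbb E|y-y'|^2=r^2-\tfrac2\pi(\sin\theta-\theta\cos\theta)=r^2-\tfrac2{3\pi}r^3+O(r^4).$$
Thus $\kappa(r)\asymp r^2$. The function $\gamma(r)=\kappa(r)^{-1/2}-1/r$ lies between two positive constants on $(0,2]$, and tends to $1/(3\pi)$ as $r\to0$.

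**Lemma D.1.** *There is an event $\mathcal E$ of probability at least $1-e^{-cn}$ on which both $\zeta=\log|y|$ and $\zeta=\log(|\hat y-\hat y'|/\sqrt{\kappa(r)})$ are finite. Each satisfies*
$$\mathbb E[e^{t\zeta};\mathcal E]\le e^{Ct^2/n}\qquad(1\le|t|\le cn).$$

*Proof.* Put
$$v=\big(|y|^2,\ |y'|^2,\ |y-y'|^2/\kappa,\ (|y|^2-|y'|^2)/\sqrt\kappa\big).$$
Its mean is $(1,1,1,0)$. Since ReLU is $1$-Lipschitz, each coordinate is an average of $n$ i.i.d. variables whose subexponential norm is bounded uniformly in $r$. Let $\mathcal E=\{|v-\mathbb Ev|\le1/10\}$. We have
$$\frac{|\hat y-\hat y'|^2}{\kappa}=\frac{v_3-v_4^2/(\sqrt{v_1}+\sqrt{v_2})^2}{\sqrt{v_1v_2}}.$$
So on $\mathcal E$, each $\zeta$ is a fixed linear function of $v-\mathbb Ev$ plus $O(|v-\mathbb Ev|^2)$. Bernstein's inequality controls the linear term, and its tail bound gives $\mathbb E[e^{C|t||v-\mathbb Ev|^2};\mathcal E]\le1+C'|t|/n$. Apply Cauchy–Schwarz. ∎

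Follow a pair of inputs through the network, and let $Z_\ell$ be the sum of the first $\ell$ values of either $\zeta$. By Ville's inequality, for $1\le t\le cn$,
$$\mathbb P\Big(\mathcal E\text{ holds up to layer }i+T,\ \max_{i\le j\le i+T}|Z_j-Z_i|>s\Big)\le2e^{-ts+Ct^2T/n}.\tag{D.1}$$
Put $r_\ell=|\hat h_\ell(x)-\hat h_\ell(x')|$. With the second choice of $\zeta$, we have $1/r_{\ell+1}=(1/r_\ell+\gamma(r_\ell))e^{-\zeta_{\ell+1}}$. Hence
$$\frac1{r_\ell}=\frac{e^{-Z_\ell}}{r_0}+\sum_{j<\ell}\gamma(r_j)\,e^{Z_j-Z_\ell}.\tag{D.2}$$

### D.2 All inputs

**Lemma D.2.** *Let $k\ge d$ and $T\le n^2$. Define $\varepsilon$ by $\log(1/\varepsilon)=C_1(\log n+kT/n)$, where $C_1$ is a large absolute constant, and suppose $k\log(1/\varepsilon)\le cn$. Let $\mathcal X$ be an $\varepsilon$-net of $S^{d-1}$ with at most $(3/\varepsilon)^d$ points. With probability at least $1-n^{-2k}$, the following hold for all $\ell\le T$:*

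- *$\mathcal E$ holds at layer $\ell$ for every pair in $\mathcal X$;*
- *$h_\ell$ vanishes only at the origin;*
- *$|\hat h_\ell(x)-\hat h_\ell(x_0)|\le n^{-10}$ whenever $x_0\in\mathcal X$ and $|x-x_0|\le\varepsilon$.*

*Proof.* The first claim fails with probability at most $T|\mathcal X|^2e^{-cn}\le n^{-3k}$.

Fix $x_0$ and $\ell$. Put $q=4k$ and $\Delta=\sup_{|x-x_0|\le\varepsilon}|h_\ell(x)-h_\ell(x_0)|$. By (B.1) for the second submodular function, and by (B.2),
$$\tfrac12\mathbb E\Delta^q\le\mathbb E\Big(\sup_{|x-x_0|\le\varepsilon}\langle g,h_\ell(x)-h_\ell(x_0)\rangle\Big)^q\le\big(\varepsilon ne^{CqT/n}\big)^q\le\varepsilon^{7q/8}.$$
So $\Delta>\varepsilon^{1/2}$ has probability at most $2\varepsilon^{3k/2}$. By (D.1) with $t=8k$, the same bound holds for the event that the first claim is true and $|h_\ell(x_0)|<\varepsilon^{1/4}$.

Take a union bound over $x_0$ and $\ell$. Outside these events, $h_\ell(x)\ne0$ and the normalized vectors differ by at most $2\varepsilon^{1/4}\le n^{-10}$. ∎

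On this event, $w(S_\ell)$ and $w(\hat h_\ell(\mathcal X))$ differ by at most $n^{-9}$.

### D.3 Proof of Theorem 4.4

Put $H=k\log n$ and $T=\lfloor c_1n/H\rfloor$. The net of Lemma D.2 has $\log|\mathcal X|\le CH$. Apply (D.1) with $s=1$ and $t=C_2H$, choosing $C_2$ large and then $c_1$ small. Outside an additional event of probability $n^{-2k}$, every pair has $|Z_\ell|\le1$ for all $\ell\le T$. Then (D.2) gives $r_\ell\le C/\ell$. By Sudakov–Fernique and Lemma C.1,
$$p_\ell\le C\sqrt H/\ell\qquad(1\le\ell\le T).$$
Summing, and using (C.2) with $t=1$ and $s=n$, proves part 1.

For part 2, take $k=d$, so that $p_T\le CH^{3/2}/n$. The hypothesis allows us to apply Lemma C.2 with $K=16/\delta^2$. This gives
$$\Lambda_\infty\le Cn\sqrt H\log n+CKn^2p_T\le C\delta^{-2}nH^{3/2},$$
and (C.2) bounds $N_\infty$ as before. The layers beyond $Cn\log n$ contribute at most $n^{-2}$ to $\Lambda_\infty$. Applying (C.2) to those layers with $t=2\log n$ and $s=\log n$ shows that they contain no unstable neuron. The total failure probability is at most $\delta/4+C/n\le\delta$. ∎

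## E Proof of Theorem 4.2

Fix $d$. Theorem 4.4 with $\delta=n^{-1/4}$ gives a number $T^*=O(n\log n)$, with $T^*\ge n$, such that $L^*\le T^*$ with high probability. Take the net $\mathcal X$ of Lemma D.2 for $k=d$ and $T=T^*$. Its size $M$ satisfies $\log M\asymp\log n$.

### E.1 The main term

Put $\ell_1=\lfloor n/\log^2n\rfloor$. Apply (D.1) with $t=(\log n)^{3/2}$ and $s=(\log n)^{-1/4}$. With high probability, $|Z_\ell|\le s$ for all pairs in $\mathcal X$ and all $\ell\le\ell_1$. Equation (D.2) first gives $r_\ell\le\min(2r_0,C/\ell)$, and then
$$1/r_\ell=(1+o(1))\big(1/r_0+\ell/(3\pi)\big).\tag{E.1}$$
Here and below, $o(1)$ tends to zero as $\ell\to\infty$, uniformly over pairs and over $\ell\le\ell_1$.

A maximal $((\log\ell)/\ell)$-separated subset of $\mathcal X$ has $\ell^{d-1+o(1)}$ points. By (E.1), their images have mutual distances $(1+o(1))3\pi/\ell$. This gives a lower bound on $w(S_\ell)$ by Sudakov–Fernique.

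For the upper bound, a maximal $(\ell\log\ell)^{-1}$-separated subset also has $\ell^{d-1+o(1)}$ points, and their images have distances at most $(1+o(1))3\pi/\ell$. By Dudley's bound, the remaining points add $o(1/\ell)$ to the width. Thus
$$w(S_\ell)=(1+o(1))\frac{3\pi\sqrt{(d-1)\log\ell}}{\ell}.$$
Lemma C.1 gives $p_\ell=(1+o(1))\,3\sqrt{2\pi(d-1)\log\ell}/\ell$. Summing, we obtain
$$\Lambda_{\min(L,\ell_1)}=\big(\sqrt{8\pi(d-1)}+o(1)\big)\,n\lambda.\tag{E.2}$$

It remains to show that $\Lambda_\infty-\Lambda_{\ell_1}=o(n(\log n)^{3/2})$. Apply (D.1), as in Section D.3, to every window of $\lfloor cn/\log n\rfloor$ layers. Keep only the terms of (D.2) from the last window. With high probability, for all pairs and all $1\le\ell\le n$,
$$r_\ell\le C\Big(\frac1\ell+\frac{\log n}n\Big),\qquad p_\ell\le C\sqrt{\log n}\,\Big(\frac1\ell+\frac{\log n}n\Big).\tag{E.3}$$
Inserting this into Lemma C.2 would bound the tail only by a multiple of the main term. To do better we must treat all the points jointly.

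### E.2 A free energy

For a configuration $\mathbf x=(x_1,\dots,x_M)$, define
$$\Gamma(\mathbf x)=\mathbb E\log\Big(\frac1M\sum_je^{n\langle g,x_j\rangle}\Big).$$
Then $\Gamma\ge0$ and $nw(\mathbf x)-\log M\le\Gamma\le nw(\mathbf x)$. Let $\pi_j$ be the probability weights proportional to $e^{n\langle g,x_j\rangle}$, and put $\nu_{jk}=\mathbb E\pi_j\pi_k$. Both $\Gamma$ and $\nu$ depend only on the matrix $Q_{jk}=|x_j-x_k|^2$.

Consider a smooth function of the Gaussian field whose Hessian has zero row sums. By Gaussian integration by parts, along a segment of matrices $Q$ its expectation has derivative $-\frac14\sum_{jk}\dot Q_{jk}\,\mathbb E\,\partial_j\partial_k$. This gives
$$\dot\Gamma=\frac{n^2}4\sum_{jk}\nu_{jk}\dot Q_{jk},\qquad\sum_{jk}|\dot\nu_{jk}|\le Cn^2\max_{jk}|\dot Q_{jk}|.\tag{E.4}$$
The second bound holds because the second derivatives of $\pi_j\pi_k$ have absolute sum at most $Cn^2\pi_j\pi_k$.

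**Lemma E.1.** *Let $\mathbf x$ consist of $M$ unit vectors at mutual distances at most $D=O((\log n)/n)$. Let $\mathbf x'$ be their normalized images under a Gaussian layer. There is an event $\mathcal G$ of probability at least $1-n^{-10}$ on which $\mathbf x'$ is defined, and*
$$\mathbb E[\Gamma(\mathbf x');\mathcal G]\le\Gamma(\mathbf x)-\frac cn\Gamma(\mathbf x)^{3/2}+\frac{C\log^2n}{n}.$$

*Proof.* The notation $\tilde O$ hides powers of $\log n$. Rescale $W$ to have standard entries. Write $x_j=\alpha_jx_1+x_j^\perp$, so that $1-\alpha_j=\tilde O(n^{-2})$. Put $a=Wx_1$ and $b_j=Wx_j^\perp$; the family $(b_j)$ is independent of $a$. Let $\Pi$ project onto the coordinates where $a$ is positive, and let $q$ be its rank. Define the linearized images
$$x_j^0=\Pi b_j/|\Pi a|.$$
Let $Q'$ and $Q^0$ be the squared distance matrices of $\mathbf x'$ and $\mathbf x^0$.

*Step 1: the two images are close.* Let $\mathcal G$ be the event that $\mathcal E$ holds for every pair, that $q\ge n/4$, and that:

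- $|\Pi a|^2$ and $|\Pi(b_j-b_k)|^2$ equal their means up to relative error $\tilde O(n^{-1/2})$;
- $\|b_j\|_\infty=\tilde O(n^{-1})$ and $|\langle\Pi a,b_j\rangle|=\tilde O(n^{-1/2})$;
- only $\tilde O(1)$ indices satisfy $|a_i|\le2\max_j\|b_j\|_\infty$.

Gaussian, Bernstein and binomial tail bounds give $\mathbb P(\mathcal G)\ge1-n^{-10}$.

On $\mathcal G$ we can write $\mathrm{ReLU}(Wx_j)/|\Pi a|=\alpha_j\widehat{\Pi a}+v_j$. The vectors $v_j$ and $x_j^0$ have entries $\tilde O(n^{-3/2})$, and they differ only at the $\tilde O(1)$ indices above. Hence $|v_j-v_k|^2=Q^0_{jk}+\tilde O(n^{-3})$. Also $|v_j|=\tilde O(n^{-1})$, and its component along $\Pi a$ is $\tilde O(n^{-3/2})$. Writing $v_j^\perp$ for its orthogonal component, we get
$$x_j'=(1+\tilde O(n^{-2}))\widehat{\Pi a}+(1+\tilde O(n^{-3/2}))v_j^\perp.$$
Consequently $Q'-Q^0=\tilde O(n^{-3})$ and $Q^0-Q=\tilde O(n^{-5/2})$, entrywise. By (E.4), with $\nu$ evaluated at $\mathbf x$,
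$$\Gamma(\mathbf x')-\Gamma(\mathbf x^0)=\frac{n^2}4\sum\nu_{jk}(Q'_{jk}-Q^0_{jk})+\tilde O(n^{-3/2}).$$

*Step 2: the nonlinearity lowers $\Gamma$.* Lemma D.1 with $t=2$ gives
$$\mathbb E[Q'_{jk};\mathcal G]\le Q_{jk}-cQ_{jk}^{3/2}+CD^2/n.$$
Given $\Pi$, the entry $Q^0_{jk}$ is $|x_j^\perp-x_k^\perp|^2$ times a ratio of independent $\chi^2_q$ variables. For $q\ge n/4$, this ratio has mean at least one and bounded second moment. So $\mathbb E[Q^0_{jk};\mathcal G]\ge Q_{jk}-CD^2/n$.

The function $\phi(s)=\Gamma(s\mathbf x)$ is convex and vanishes at $0$. Thus $\Gamma(\mathbf x)\le\phi'(1)=\frac{n^2}2\sum\nu_{jk}Q_{jk}$. By Jensen's inequality, $n^2\sum\nu_{jk}Q_{jk}^{3/2}\ge\Gamma(\mathbf x)^{3/2}/n$. Therefore
$$\mathbb E[\Gamma(\mathbf x')-\Gamma(\mathbf x^0);\mathcal G]\le-\frac cn\Gamma(\mathbf x)^{3/2}+\frac{C\log^2n}n.$$

*Step 3: the linear layer barely raises $\Gamma$.* Given $a$ and $g$, the field $\langle g,x_j^0\rangle$ has the law of $\rho\langle G,x_j^\perp\rangle$, where $\rho=|\Pi g|/|\Pi a|$. Since $\Gamma$ is nonnegative and increasing in $Q$,
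$$\mathbb E[\Gamma(\mathbf x^0);\mathcal G]\le\mathbb E[\phi(\rho);q\ge n/4].$$
Given $q\ge n/4$, the variable $\rho$ is a ratio of independent $\chi_q$ variables. So $\rho-1$, $(\rho-1)^2$ and $(1/\rho-1)^2$ all have mean $O(1/n)$.

We have $0\le\phi'(1)\le nw(\mathbf x)\le C(\log n)^{3/2}$, and
$$s^2\phi''(s)\le\mathbb E\sum_j\pi_j\log^2\pi_j\le8\log^2M.$$
Here the weights are those of $s\mathbf x$, and the last bound follows by separating the weights above and below $M^{-2}$. Taylor's formula at $s=1$ now gives $\mathbb E[\Gamma(\mathbf x^0);\mathcal G]\le\Gamma(\mathbf x)+C(\log^2n)/n$. Add this to Step 2. ∎

### E.3 Conclusion

Put $T=\lfloor n/\sqrt{\log n}\rfloor$. For $T\le\ell\le2T$, let $\mathcal A_\ell$ be the event that the distance bound in (E.3) holds at layers $T,\dots,\ell$ and that $\mathcal G$ holds at each step between them. These events decrease and have high probability.

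Put $\mu_\ell=\mathbb E[\Gamma(\hat h_\ell(\mathcal X));\mathcal A_\ell]$. Then $\mu_T\le C(\log n)^{3/2}$. Lemma E.1 and Jensen's inequality give
$$\mu_{\ell+1}\le\mu_\ell-\frac cn\mu_\ell^{3/2}+\frac{C\log^2n}n.$$
Summing shows that the average of $\mu_\ell^{3/2}$ over $T\le\ell<2T$ is $O(\log^2n)$. So some deterministic $\ell_2$ in this range has $\mu_{\ell_2}\le C(\log n)^{4/3}$. By Markov's inequality and Lemma C.1, with high probability $p_{\ell_2}\le(\log n)^{1.4}/n$.

By (E.3), $\Lambda_{\ell_2}-\Lambda_{\ell_1}=O(n\log n)$. Lemma C.2 with $K=(\log n)^{0.05}$ gives $\Lambda_\infty-\Lambda_{\ell_2}=O(n(\log n)^{1.45})$ with high probability. Hence (E.2) holds for $\Lambda_L$ itself. Finally, (C.2) with $t=\pm n^{-1/4}$ and $s=\sqrt n$ gives $N_L/\Lambda_L\to1$ in probability.

For the lower bound on $L^*$, take two orthogonal inputs and $T=\lfloor cn\log n\rfloor$, with $c$ small. By (D.1) with $t=1$, with high probability $|Z_\ell|\le\frac14\log n$ for all $\ell\le T$. Then (D.2) gives $p_\ell\ge r_\ell/\pi\ge c/(T\sqrt n)$. The layers between $T/2$ and $T$ thus contribute at least $c\sqrt n$ to $\Lambda_T$. By (C.2) with $t=-1$, they contain an unstable neuron with high probability. ∎

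## F Proof of Theorem 4.3

We keep the notation $\mathcal X$, $T^*$ and $\ell_1$ of Appendix E.

### F.1 Finding the types

All first-layer neurons are unstable. For $\ell\ge1$, the set $S_\ell$ lies in the positive orthant. Moving $g$ along the unit vector $\mathbf1/\sqrt n$ therefore increases both the maximum and the minimum of $\langle g,\cdot\rangle$ on $S_\ell$ at rate at least $n^{-1/2}$. Each lies in $[-\eta,\eta]$ with probability at most $\eta\sqrt n$.

Take $\eta=n^{-9}$ and a union bound. By Lemma D.2, with high probability every neuron in layers $2,\dots,T^*$ has the same type on $\mathcal X$ as on $\mathbb R^d$.

With high probability no later neuron is unstable. The case $\eta=0$ then shows that each such neuron has a constant strict sign on the preceding set $S_\ell$. By induction, each later $h_\ell$ vanishes either identically or only at the origin, so one input determines all the later types. This proves part 1.

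Two further properties hold with high probability.

**(a)** $h_L(x)\ne0$ for every $x\ne0$. This follows from Lemma D.2 and the last paragraph, because a given input is sent to zero with probability at most $L2^{-n}$.

**(b)** For $1\le\ell\le\ell_1$ and $x\ne0$, at least $n/4$ coordinates of $h_\ell(x)$ are positive. Indeed, at each net point at least $n/4$ standardized pre-activations exceed $1/10$, except with probability $e^{-cn}$. Lemma D.2 extends this to all inputs.

### F.2 An invariant of the function

Let $\mathbb K$ be the field generated over $\mathbb Q$ by the coefficients of the linear pieces of $f$. In any ReLU network, these coefficients are integer polynomials in the parameters. Hence
$$\operatorname{trdeg}\mathbb K\le P(f)\le Cn^2\lambda,$$
where the second inequality holds with high probability by Proposition 4.1 and Theorem 4.2.

Almost surely our weights are algebraically independent. Assume this, together with (a) and (b). A **cell** is a nonempty set of inputs on which all pre-activations have prescribed nonzero signs. The gradient of a pre-activation or output on a linear piece is the sum of the weight monomials of the paths to it through positive neurons. By (a), this polynomial is nonzero, so the cells are dense. The functional dimension is the Jacobian rank of the polynomials belonging to the outputs, and therefore equals $\operatorname{trdeg}\mathbb K$. It remains to bound this number from below.

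**Lemma F.1.** *Suppose a hidden pre-activation equals $\langle\eta,\cdot\rangle$ on an open set meeting $\eta^\perp$. Then a nonzero multiple of $\eta$ has coordinates in $\mathbb K$.*

*Proof.* Near a generic point of this intersection, the hyperplane $\eta^\perp$ separates two cells. By (a), they have different sets of positive paths, so an output has different gradients on them. By continuity, the difference of these gradients is a multiple of $\eta$. ∎

Let $a_j$ be row $j$ of $W_1$. For a hidden neuron $v$, let $k_v$ be the number of $j$ such that its pre-activation $z_v$ takes both signs on the hyperplane $a_j^\perp$.

**Lemma F.2.** *Almost surely on the event that (a) and (b) hold,*
$$\operatorname{trdeg}\mathbb K\ge\sum_v\lfloor k_v/8\rfloor,$$
*where $v$ ranges over layers $2,\dots,\min(L,\ell_1)$.*

*Proof.* Let $v$ lie in layer $\ell+1$, with incoming weights $\omega$. Suppose $z_v$ takes both signs on $a_j^\perp$.

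*A crossing point.* By (b), no linear piece of any other pre-activation in the first $\ell$ layers has gradient parallel to $a_j$, since that gradient involves another row of $W_1$. The zeros of these pre-activations in $a_j^\perp$ thus lie in finitely many subspaces of dimension $d-2\ge1$.

These subspaces are independent of $\omega$, and $h_\ell$ does not vanish on them away from the origin. So almost surely $z_v$ vanishes on them only in dimension at most $d-3$. But the zero set of $z_v$ separates $a_j^\perp$, and hence has dimension at least $d-2$. There is therefore a zero $x_j\in a_j^\perp$ of $z_v$ at which no other pre-activation of the first $\ell$ layers vanishes.

*A number visible in $f$.* Near $x_j$,
$$z_v(x)=\langle\eta_j,x\rangle+c_j\,\mathrm{ReLU}(\langle a_j,x\rangle).$$
Here $\eta_j$ sums over the paths that are positive at $x_j$. The scalar $c_j$ sums over the paths from first-layer neuron $j$ whose later neurons are positive there. Again $\eta_j$ is not parallel to $a_j$, so the zero set of $z_v$ continues on both sides of $a_j^\perp$.

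By Lemma F.1, the directions of $\eta_j$ and $\eta_j+c_ja_j$ are defined over $\mathbb K$. Solving a linear equation then shows that
$$t_j=c_j/\eta_{j,1}\in\mathbb K(W_1).$$

*Independence.* Choose a set $I$ of $\lfloor k_v/8\rfloor$ such indices. For each $j\in I$, choose two paths from layer $1$ to layer $\ell$. The first starts at neuron $j$, and the second starts at a neuron that is positive at $x_j$. All later neurons of both paths are to be positive at $x_j$. Since $2|I|\le n/4$, property (b) lets us choose all these paths disjoint. Let $e(j)$ be the endpoint of the first path.

Regard the $t_j$ as rational functions of the weights, and evaluate them at the following point:

- the entries of $W_1$ are $1$;
- the entries of $W_2,\dots,W_\ell$ are $1$ along the chosen paths and $0$ elsewhere;
- $\omega$ is $1$ at the endpoints of the second paths and $0$ elsewhere.

At this point $\eta_{j,1}\ge1$, $c_j=0$ and $\partial c_j/\partial\omega_{e(j')}=\delta_{jj'}$. So the matrix $(\partial t_j/\partial\omega_{e(j')})$ is diagonal and invertible. By the Jacobian criterion, the $t_j$ are algebraically independent over the field generated by all weights other than $\omega$.

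Order the neurons by layer. The numbers constructed for earlier neurons do not involve $\omega$. Hence all the numbers together are algebraically independent over $\mathbb Q(W_1)$. They lie in $\mathbb K(W_1)$, whose transcendence degree over $\mathbb Q(W_1)$ is at most $\operatorname{trdeg}\mathbb K$. ∎

### F.3 Counting crossings

Each $a_j^\perp$ contains a great circle. Take $\ell$ equally spaced points on it, where $C\le\ell<\min(L,\ell_1)$. By (E.1) and Lemma D.2, their normalized images at layer $\ell$ have mutual distances at least $c/\ell$. These estimates hold for all inputs at once, so the dependence of the circle on $W_1$ does not matter.

By Sudakov–Fernique and Lemma C.1, a neuron $v$ of layer $\ell+1$ splits these images with conditional probability at least $c\sqrt{\log\ell}/\ell$. Thus, with high probability, for all such $\ell$,
$$\mathbb E[k_v/n\mid\mathcal F_\ell]\ge c\sqrt{\log\ell}/\ell.$$
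Apply (C.2) to the variables $k_v/n\in[0,1]$, with $t=-1$ and $s=\sqrt n$. It gives $\sum_vk_v\ge cn^2\lambda$ with high probability.

Only unstable neurons have $k_v>0$, so the rounding in Lemma F.2 costs at most $N_L=O(n\lambda)$. Therefore $\operatorname{trdeg}\mathbb K\ge cn^2\lambda$, which completes the proof. ∎
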